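# Lexicographic Fairness in WDM Optical Cross-connects with a Budget on Wavelength Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mohanty and Bhuyan showed that a lexicographically optimal allocation of channels to sessions (LEX), and its worst-case fair variant (W-LEX), can be computed in polynomial time when the range of wavelength conversion is limited. Their model allows any number of conversions. We prove that both problems remain polynomial when the number of conversions is limited as well. The theorem holds in every single-sink network with integer capacities, nonnegative integer costs and one budget on the total cost. For a request graph of size $m$ with $n$ sessions and $C$ shared converters, we find an exact solution in deterministic time $m^{1+o(1)}\min\{n,\,C+1,\,\sqrt m\}$. With $(1+\varepsilon)C$ converters, an allocation at least as fair as the optimum for $C$ can be found in time $m^{1+o(1)}/\varepsilon$. Under the $k$-Cycle Hypothesis, neither bound can be improved by a polynomial factor for general conversion rules, even of conversion degree three.

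## I. INTRODUCTION

An optical cross-connect (OXC) in a wavelength division multiplexing (WDM) network assigns incoming channels to outgoing wavelengths. When two channels compete for one wavelength, a converter can move one of them elsewhere. Channels are grouped into sessions, and the carrier wishes to treat the sessions fairly: the least served session should receive as many channels as possible, then the second least served, and so on.

Mohanty and Bhuyan [1] call this problem LEX. They solve it, together with a refinement W-LEX, in polynomial time for arbitrary conversion rules and for unit capacity networks [1, Theorems 4.1 and 4.2]. In their switch every input channel has access to a converter. Converters are expensive, and a well-studied alternative shares a small pool of them per node or per output fiber [2]. The scheduler must then find the fairest allocation that uses at most $C$ conversions.

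Later work on discrete fairness does not cover this constraint. It finds the cheapest among the fairest allocations [3]–[6], so cost only breaks ties. A budget asks for the fairest among the affordable allocations. These do not form a polymatroid, and the fairest of them need not maximize throughput (Section III). We know of no earlier polynomial algorithm for this problem.

**Our Contributions.** Let $n$ be the number of sessions, $N$ the total number of requests and $m$ the size of the network.

1. We solve LEX and W-LEX under a budget with $O(\min\{n,\sqrt N\}\log N)$ min-cost flow computations (Theorem 4.2). Capacities, costs, requests and the budget may be arbitrary nonnegative integers written in binary. The polynomiality theorems of [1] are the case of unit capacities and zero costs. For LEX, the method extends to sublevel sets of M-convex functions (Corollary 4.3).
2. For request graphs, and for unit capacity networks with $N\le m$, we give an algorithm that takes the time of $\tilde O(1/\varepsilon)$ min-cost flows (Theorem 5.5). It returns either an exact solution or a strictly fairer allocation of cost at most $(1+\varepsilon)C$. For $\varepsilon=1/(C+1)$ it is always exact.
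3. Under the $k$-Cycle Hypothesis, the resulting running times for request graphs are optimal up to subpolynomial factors (Theorem 6.1). Without a budget, LEX takes almost-linear time. With one, its worst-case exponent is $3/2$ under this hypothesis.

## II. BACKGROUND, NOTATION AND PRELIMINARIES

The most general earlier results that we know are those of Frank and Murota. They compute a fairest element, and a cheapest fairest element, of an M-convex set, that is, of the integer points of an integral base polyhedron [3]. They also treat fair integral network flows and submodular flows [4]. Cheapest fairest assignments were studied by Harada et al. [5] and by Ye, Zhang and Dekker [6].

By [3], LEX without a budget amounts to minimizing the sum of squared allocations over the maximum flows. For a request graph this is one min-cost flow with polynomially bounded costs, which takes almost-linear time [7], [8]. Theorem 5.5 matches that bound, up to logarithmic factors, when there is no budget.

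### A. Networks and fairness

A *network* $G$ is a digraph with vertex set $V$, a sink $t$, and nonnegative integer capacities and costs $c$. Its size $m$ counts vertices and arcs. A *flow* is a nonnegative integer function on the arcs that respects the capacities. Its *supply* at a vertex is the net outflow there. A *flow from* $S$ has nonnegative supplies on $S$ and zero supplies outside $S\cup\{t\}$. Its *value* is its total supply on $S$.

For a nonnegative integer vector $b$ on $V\setminus\{t\}$, let $\Phi(b)$ be the least cost of a flow with supplies $b$, or $\infty$ if there is none. Write $e_v$ for the unit vector at $v$. Every flow decomposes into unit cycles and unit paths, each path leading from a vertex of positive supply to one of negative supply [9]. Discarding paths shows that $\Phi$ is nondecreasing.

Session $i$ has its own vertex $v_i\ne t$ and makes $R_i\ge1$ requests. Put $N=\sum_iR_i$ and $L=\max_iR_i$. An *allocation* is an integer vector $x$ with $0\le x_i\le R_i$. Its cost is $\Phi(x)$, where $x_i$ is the supply at $v_i$.

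*Definition 2.1:* An allocation $x$ is *fairer* than $y$ if, after both are sorted increasingly, $x$ is lexicographically larger.

*Definition 2.2:* Given an integer budget $C\ge0$, **LEX** asks for a fairest allocation of cost at most $C$, with a flow realizing it. **W-LEX** asks for a LEX solution that minimizes $\max_i(R_i-x_i)$, as in [1, equation (2)].

We delete arcs of cost greater than $C$ and cap all capacities at $N$. We read $\log z$ as $\log_2\max\{z,2\}$ in running times, and $\tilde O$ hides powers of $\log(m+N+C)$.

Let $\tau$ be such that min-cost flow on $a\le m^{O(1)}$ arcs, with integer data of magnitude $(m+N+C)^{O(1)}$, takes time $\tilde O(a\tau)$. Negative costs and lower bounds are allowed here. We may take $\tau=m^{o(1)}$ deterministically [7, Theorem 1.1]. The recent preprint [8, Theorem 2.1] gives $\tau=1$ in expectation.

### B. OXC model

The request graph joins each input channel to the outgoing wavelengths that it can use. We add an arc from $v_i$ to each channel of session $i$, and an arc from each outgoing wavelength to $t$. These arcs cost zero, and all capacities are one.

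Under *unit conversion costs*, an arc from a channel to a wavelength costs 0 if the wavelength is unchanged and 1 otherwise. Then $C$ is the size of a pool of identical converters. Pools shared per output fiber give one instance for each fiber. A pool shared by the whole node gives a single instance on the union of the request graphs.

A *unit instance* is one with unit capacities and $N\le m$. Every request graph is a unit instance.

## III. FAIR ALLOCATIONS UNDER A BUDGET

Without a budget, a LEX solution has maximum throughput [1, Lemma 3.2]. Any maximum allocation that is not fairest can be improved by transferring one unit between two sessions [3]. A budget destroys both properties.

*Example:* Allow only the conversions $\lambda_1\to\lambda_2$, $\lambda_2\to\lambda_3$, $\lambda_4\to\lambda_5$ and $\lambda_6\to\lambda_7$, and let $C=2$. Five sessions have channels on
$$(\lambda_1),\quad(\lambda_1),\quad(\lambda_2),\quad(\lambda_4,\lambda_4),\quad(\lambda_6,\lambda_6).$$
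Serving the first three sessions takes both converters, so the LEX solution is $(1,1,1,1,1)$. The allocation $(0,1,1,2,2)$ is also affordable and has larger throughput. Any single transfer that makes it fairer raises its cost to 3.

We therefore decide how many sessions reach each level, and leave open which sessions they are. The *profile* of $x$ is the vector $h(x)$ with
$$h_j(x)=|\{i:x_i\ge j\}|,\qquad j=1,\dots,L.$$

*Fact 3.1:* $x$ is fairer than $y$ if and only if $h(x)>_{\rm lex}h(y)$.

*Proof:* Equal profiles give equal sorted vectors. Suppose the profiles first differ at $j$, with $h_j(x)>h_j(y)$. Every value below $j-1$ occurs equally often in $x$ and $y$, and $j-1$ occurs less often in $x$. Hence $x$ is fairer. ∎

## IV. NETWORK FLOW APPROACH

### A. An exact algorithm for LEX and W-LEX

The following gadget is the bipartite graph of the Gale–Ryser theorem [10]. Ye et al. [6] use a related device, dummy jobs, to minimize cost once the fairest sorted vector is known.

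*Construction:* Add to $G$ the *layers* $s_1,\dots,s_L$. Join $s_j$ to every $v_i$ with $R_i\ge j$ by an arc of capacity 1 and cost 0.

For $h\in\mathbb Z_{\ge0}^L$, let $\Phi(h)$ refer to supplies $h_j$ at the layers $s_j$. Write $e_j=e_{s_j}$ and $h[j]=(h_1,\dots,h_j,0,\dots,0)$. Let $h^*$ be the lexicographically largest vector with $\Phi(h^*)\le C$. Since $\Phi$ is nondecreasing,
$$h^*_j=\max\{k:\Phi(h^*[j-1]+ke_j)\le C\}.\tag{1}$$

A session may draw a unit from a high layer while skipping a lower one. The next lemma shows that this can only improve fairness.

*Lemma 4.1:* Deleting the layer arcs from a flow with supplies $h$ leaves a flow of the same cost that realizes an allocation $x$ with $h(x)\ge_{\rm lex}h$. The profile of every LEX solution is $h^*$.

*Proof:* Let $x_i\le R_i$ be the number of used layer arcs into $v_i$. The first $j$ layers send at most $\min\{x_i,j\}$ units to $v_i$. So, for every $j$,
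$$\sum_{l\le j}h_l\le\sum_i\min\{x_i,j\}=\sum_{l\le j}h_l(x).$$
This gives $h(x)\ge_{\rm lex}h$. In particular, some affordable allocation has profile at least $h^*$.

Conversely, given any allocation $x$, we can feed $v_i$ from $s_1,\dots,s_{x_i}$. Hence $\Phi(h(x))\le\Phi(x)$, and every affordable allocation has profile at most $h^*$. Now apply Fact 3.1. ∎

**Theorem 4.2:** In any network, LEX and W-LEX with budget $C$ can be solved with $O(\min\{n,\sqrt N\}\log N)$ min-cost flow computations, each on a network of size $O(m+\min\{N,n^2\})$. In particular, both problems are solvable in polynomial time.

*Proof:* By Lemma 4.1, $h^*$ is nonincreasing. We compute it one run of equal entries at a time.

Given $h^*[j-1]$, find $k=h^*_j$ from (1) by binary search. If $k=0$, we are done. Otherwise find, by another binary search, the largest $j'\le L$ with
$$\Phi\big(h^*[j-1]+k(e_j+\dots+e_{j'})\big)\le C.$$
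All entries after position $j$ are at most $k$. By induction using (1), the entries in positions $j,\dots,j'$ equal $k$. By the maximality of $j'$, the next entry, if there is one, is smaller.

If $h^*$ has $J$ distinct positive entries, then $J\le n$ and $J(J+1)/2\le\sum_jh^*_j\le N$. This gives the stated number of evaluations of $\Phi$. A cheapest flow with supplies $h^*$ solves LEX.

For W-LEX, fix an integer $d$. Redirect the layer arcs of $v_i$ to a new vertex $v_i'$. Add an arc $v_i'v_i$ of cost 0, capacity $R_i$ and lower bound $\max\{0,R_i-d\}$. By the two constructions in Lemma 4.1, a flow with supplies $h^*$ and cost at most $C$ now exists exactly when some LEX solution has $\max_i(R_i-x_i)\le d$. Binary search over $0\le d\le L$ finds the least such $d$.

It remains to bound the size of the networks, since $L$ may be exponential in the input length. Every queried vector has $O(n)$ runs, and the neighborhood of $s_j$ changes at most $n$ times as $j$ grows. So the layers fall into $O(n)$ blocks, each with a common supply and a common neighborhood.

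Replace a block of $w$ layers of supply $k$ by one vertex of supply $wk$, whose arcs have capacity $w$. Any flow of the original layers gives a flow of this vertex. Conversely, suppose the vertex sends $y_i\le w$ units to $v_i$. List $y_1$ copies of $v_1$, then $y_2$ copies of $v_2$, and so on, and deal the list cyclically to the $w$ layers. Each layer receives $k$ distinct sessions. The replacement is therefore exact, and it leaves $O(\min\{N,n^2\})$ layer arcs. ∎

### B. Beyond networks

The argument used little about $G$. It extends the polynomial solvability of fair selection from M-convex sets [3] to sublevel sets of M-convex functions (see [11] for definitions). An M-convex set cut by one arbitrary integer linear inequality is a special case.

*Corollary 4.3:* Let $g$ be an integer-valued M-convex function, given by an evaluation oracle and a point of its domain. Suppose that the domain lies in $\{0,\dots,U\}^n$ and that $|g|\le U$ on it. A fairest point of $\{x:g(x)\le C\}$, if the set is nonempty, can be found in time polynomial in $n$ and $\log U$.

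*Proof:* All points of the domain have the same coordinate sum $T$. Take $U$ layers joined to every $v_i$. Add a spare source of supply $T-\sum_jh_j$, with uncapacitated arcs to every $v_i$. Redefine $\Phi(h)$ as the least value of $g$ on the resulting inflow vectors at $v_1,\dots,v_n$, or $\infty$ if there are none.

The spare source makes $\Phi$ nondecreasing. Both inequalities in the proof of Lemma 4.1 still hold, so the search and the merging of layers in Theorem 4.2 apply. Each evaluation of $\Phi$ minimizes an M-convex function of the boundary of a flow on $O(n)$ vertices. This is the M-convex submodular flow problem, which is solvable in time polynomial in $n$ and $\log U$ [12]. ∎

## V. FASTER ALGORITHM FOR UNIT INSTANCES

In this section the instance is a unit instance, and $G$ includes all its layers. Its size is $O(m)$. Put $\theta=\lceil\log_2L\rceil+1$ and fix $0<\varepsilon\le1$.

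The algorithm settles many layers at once. Part A computes a stretch of $h^*$, provided that the stretch spends only a small fraction of the remaining budget. Part B checks a proposed stretch. Part C combines the two.

For a flow $\varphi$ in a unit capacity network $H$, the residual network $H_\varphi$ reverses the used arcs and negates their costs. Let $H^0_\varphi$ be the same network with cost zero on the reversed arcs. We repeatedly use two immediate facts, in which supplies add and subtract along with the flows.

- If $\chi$ is a flow of cost $\gamma$ in $H^0_\varphi$, then $\varphi+\chi$ is a flow in $H$ of cost at most $c(\varphi)+\gamma$.
- If $\psi$ is a flow in $H$, then $\psi-\varphi$ is a flow in $H^0_\varphi$ of cost at most $c(\psi)$.

### A. Computing a cheap stretch

Let $H$ be a unit capacity network of size $O(m)$, with distinct sources $s_1,\dots,s_k\ne t$, where $k\le L$. Put $S_j=\{s_1,\dots,s_j\}$. For $y\in\mathbb Z^k_{\ge0}$, put $Y_j=y_1+\dots+y_j$.

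*Definition 5.1:* The vector $y$ is *$(\Delta,\Gamma)$-separated* in $H$ if

(i) some flow from $S_k$ with supplies $y$ costs at most $\Delta$, and

(ii) for each $j$, every flow from $S_j$ of value $Y_j+1$ costs more than $\Gamma$.

Algorithm 1 follows the decomposition method for lexicographic optimization [13], [14]. That method splits at a tight cut. A budget need not create one, so we split by residual distance instead.

**Algorithm 1** Guess$(H,s_1,\dots,s_k,\Delta)$

1. Let $q=\lceil k/2\rceil$. By binary search, find a flow $\psi$ from $S_q$ of largest value among those of cost at most $\Delta$. If $k=1$, return its value.
2. Let $Z$ be the set of vertices with distance at most $\Delta$ to $t$ in $H^0_\psi$. If $Z$ meets $S_q$, fail.
3. Form $H'$ from $H$ by deleting the arcs with tail in $Z$ and merging $Z$ into $t$. Its sources are $s_1,\dots,s_q$.
4. Let $H''$ be the subnetwork of $H^0_\psi$ induced by $Z$. Its sources are $s_{q+1},\dots,s_k$. Those outside $Z$ are added as isolated vertices.
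5. Recurse on $H'$ and $H''$ with the same $\Delta$, and concatenate the results.

*Lemma 5.2:* Algorithm 1 takes time $\tilde O(m\tau)$ on every input. If $y$ is $(\Delta,\Gamma)$-separated with $\Gamma\ge4\theta\Delta$, it returns $y$.

*Proof:* Each arc passes to at most one of $H'$ and $H''$. We discard isolated vertices other than the sources and the sink. The subproblems at one depth then have total size $O(m)$. The depth is at most $\theta-1$, which gives the time bound.

Let $y$ be $(\Delta,\Gamma)$-separated with $\Gamma\ge4\Delta$. By (i) and (ii), $\psi$ has value $Y_q$. This settles the case $k=1$. For $k>1$, we show that the two halves of $y$ are $(\Delta,\Gamma-4\Delta)$-separated in $H'$ and $H''$. Induction then finishes the proof.

Decompose a flow $\varphi$ that witnesses (i), and let $\varphi_j$ consist of its paths that start in $S_j$. Condition (ii) implies:

$(*)$ If $\alpha$ is a flow from $S_j$ of value $Y_j$ and cost at most $\Delta$, then every path from $S_j$ to $t$ in $H^0_\alpha$ costs more than $\Gamma-\Delta\ge3\Delta$.

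In particular, Step 2 does not fail.

*The network $H''$.* The flow $\varphi-\psi$ costs at most $\Delta$ in $H_\psi^0$. Its decomposition has $Y_k-Y_q$ paths that end at $t$. Each lies within $Z$, and so starts at one of $s_{q+1},\dots,s_k$. These paths exhaust the supplies $y_{q+1},\dots,y_k$, which proves (i).

For (ii), take a flow in $H''$ from $\{s_{q+1},\dots,s_j\}$ of value $Y_j-Y_q+1$ and cost $\gamma$. Adding $\psi$ gives a flow from $S_j$ of value $Y_j+1$. Hence $\gamma>\Gamma-\Delta$.

*The network $H'$.* Cutting each path of $\varphi_q$ at its first vertex in $Z$ proves (i).

For (ii), fix $j\le q$. We first show that every $z\in Z\setminus\{t\}$ has distance at most $3\Delta$ to $t$ in $H^0_{\varphi_j}$.

- Adding to $\psi$ a shortest path from $z$ to $t$ in $H^0_\psi$ gives a flow $\psi'$ of cost at most $2\Delta$.
- The flow $\psi'-\varphi_q$ has supply $-1$ at $t$, and positive supplies only in $S_q\cup\{z\}$. So it contains a path to $t$ of cost at most $2\Delta$ in $H^0_{\varphi_q}$. By $(*)$, this path starts at $z$.
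- Add this path to $\varphi_q$, decompose, and discard the paths that start at $s_{j+1},\dots,s_q$. The result costs at most $3\Delta$. Its supplies are those of $\varphi_j$ plus one unit at $z$.
- Subtracting $\varphi_j$ leaves a flow that contains the required path.

Now let $\chi$ be a flow in $H'$ from $S_j$ of value $Y_j+1$ and cost $\gamma$, and view it as a flow in $H$. The supplies of $\chi-\varphi_j$ sum to 1 on $S_j$ and vanish outside $S_j\cup Z$. So $H^0_{\varphi_j}$ has a path from $S_j$ to $Z$ of cost at most $\gamma$. It therefore has a path from $S_j$ to $t$ of cost at most $\gamma+3\Delta$. By $(*)$, $\gamma>\Gamma-4\Delta$. ∎

### B. Checking all layers at once

Fix $h$ with $\Phi(h)\le C$. To compare $h$ with (1), we need all the numbers
$$Q_j=\Phi(h[j]+e_j),\qquad j=1,\dots,L.$$
We estimate them through dual potentials.

Put $U=2C+1$. Add an uncapacitated arc of cost $U$ from every $v\ne t$ to $t$, and let $\Phi'$ be the new minimum cost function. Then $\Phi'\le\Phi$, with equality wherever $\Phi'<U$. For $0\le j\le L$, define
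$$\pi_j(v)=\Phi'(h[j]+e_v)-\Phi'(h[j]),\qquad\pi_j(t)=0.$$
This is the residual distance from $v$ to $t$ for a cheapest flow with supplies $h[j]$. The vector $\pi_j$ belongs to the set $P$ of maps $V\to\{0,\dots,U\}$ that vanish at $t$.

By min-cost flow duality [9], $\Phi'(h[j])$ is the maximum of
$$F_j(\pi)=\sum_{l\le j}h_l\,\pi(s_l)-\sum_{uv\in E(G)}\max\{0,\ \pi(u)-\pi(v)-c(uv)\}$$
subject to $\pi(t)=0$ and $\pi\le U$. The residual distances $\pi_j$ attain this maximum. For any maximizer $\pi$, weak duality gives $\Phi'(h[j]+e_v)\ge F_j(\pi)+\pi(v)$, that is, $\pi(v)\le\pi_j(v)$. Thus $\pi_j$ is the coordinatewise greatest maximizer of $F_j$ on $P$.

The next lemma is a standard lattice comparison (compare [11], [15]).

*Lemma 5.3:* Let $W\subseteq V\setminus\{t\}$ and $p\in P$. Among the members of $P$ that agree with $p$ outside $W$, the function $F_j$ has a greatest maximizer $\Pi(j,W,p)$. If $j'\le j$, $\eta\in\mathbb Z_{\ge0}$, and $p'\in P$ satisfies $p'\le p+\eta$ outside $W$, then
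$$\Pi(j',W,p')\le\Pi(j,W,p)+\eta.$$
The values of $\Pi(j,W,p)$ on $W$ can be computed in time $\tilde O\big(\tau\sum_{v\in W}(1+\deg v)\big)$.

*Proof:* Let $\pi$ and $\pi'$ be maximizers for $(j,W,p)$ and $(j',W,p')$. Put $w=\max\{0,\pi'-\pi-\eta\}$, which vanishes outside $W$. The vectors
$$\sigma=\pi+w=\max\{\pi,\pi'-\eta\},\qquad\sigma'=\pi'-w=\min\{\pi',\pi+\eta\}$$
are feasible for the respective problems.

For an arc $uv$, the number $w(u)-w(v)$ lies between $0$ and $(\pi'-\pi)(u)-(\pi'-\pi)(v)$. So the differences of $\sigma$ and $\sigma'$ across $uv$ lie between those of $\pi$ and $\pi'$, and have the same sum. By convexity, the sum of the two penalties on $uv$ does not increase. The sum of the linear terms changes by $\sum_{j'<l\le j}h_lw(s_l)\ge0$. Therefore
$$F_j(\sigma)+F_{j'}(\sigma')\ge F_j(\pi)+F_{j'}(\pi'),$$
and $\sigma$ is a maximizer.

Taking $j'=j$, $p'=p$ and $\eta=0$ shows that the maximizers are closed under coordinatewise maximum. So a greatest one exists. In general, choosing $\pi$ greatest forces $w=0$, which is the stated inequality.

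To compute $\Pi(j,W,p)$, keep the arcs with an end in $W$, and merge all other vertices into $t$. Add $p(v)$ to the cost of an arc with head $v\notin W$. Subtract $p(u)$ from the cost of an arc with tail $u\notin W$. For each $v\in W$, add uncapacitated arcs $vt$ of cost $U$ and $tv$ of cost 0.

Up to a constant, our problem is the dual of min-cost flow in this network, with supplies $h[j]$ on $W$. As above, its greatest solution is the vector of residual distances to $t$. A second min-cost flow finds these distances: send one unit from each vertex of $W$ to $t$ in the residual network with capacities removed. Every used arc is tight for the distances, and every vertex reaches $t$ along used arcs. ∎

Two consequences are that $\pi_0\le\pi_1\le\dots\le\pi_L$ and that $\Pi(j,W,\pi_j)=\pi_j$.

We now recurse on $j$, freezing the vertices whose potential barely changes. This scheme comes from offline incremental shortest paths [16], [17]. Lemma 5.3 allows us to apply it to flows.

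*Lemma 5.4:* Given $h$ with $\Phi(h)\le C$, in time $\tilde O(m\tau/\varepsilon)$ we can label every layer *blocked* or *open*, so that $Q_j>C$ for blocked $j$ and $Q_j\le(1+\varepsilon)C$ for open $j$.

*Proof:* Let $\delta=\lfloor\varepsilon C/(2\theta)\rfloor$. Compute $p_0=\pi_0$ and $p_L=\pi_L$, and process the interval $[0,L]$ at depth 0. To process $[a,b]$ with $b-a\ge2$, set
$$j=\lfloor(a+b)/2\rfloor,\qquad W=\{v:p_b(v)-p_a(v)>\delta\},$$
$$\rho=\Pi(j,W,p_a),\qquad p_j=\min\{p_b,\max\{p_a,\rho\}\}.$$
Then process $[a,j]$ and $[j,b]$. Note that $p_a\le p_j\le p_b$, and that $p_j=p_a$ outside $W$.

*Error.* We claim that $\pi_l-k\delta\le p_l\le\pi_l$ at both ends $l$ of every interval of depth $k$. Assume this for $[a,b]$. Outside $W$,
$$p_a\le\pi_j\le\pi_b\le p_b+k\delta\le p_a+(k+1)\delta.$$
Two applications of Lemma 5.3 give $\pi_j-(k+1)\delta\le\rho\le\pi_j$. The same bounds hold for $p_j$, because $p_a\le\pi_j$ and $p_b\ge\pi_j-k\delta$. This proves the claim. Hence, for all $j$,
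$$\pi_j-\varepsilon C/2\le p_j\le\pi_j.$$

*Time.* The sets $W$ shrink down the recursion, so each is found by scanning the set of its parent. We keep $p_a$ in one array, modify it only on $W$, and undo the changes on return. The numbers $p_j(v)$ are nondecreasing in $j$ and lie in $[0,U]$. So, at any one depth, a vertex belongs to at most $U/(\delta+1)=O(\theta/\varepsilon)$ of the sets $W$. By Lemma 5.3, we obtain all the numbers $p_j(s_j)$ in time $\tilde O(m\tau/\varepsilon)$.

*Labels.* The numbers $\Phi(h[j])$ are nondecreasing and at most $C$. For each of the $O(1/\varepsilon)$ multiples of $\lfloor\varepsilon C/2\rfloor+1$ up to $C$, find by binary search the first $j$ at which it is reached. This gives estimates $a_j$ with
$$\Phi(h[j])-\varepsilon C/2\le a_j\le\Phi(h[j]).$$
Since $\Phi'(h[j]+e_j)=\Phi(h[j])+\pi_j(s_j)$, we get
$$a_j+p_j(s_j)\le\Phi'(h[j]+e_j)\le a_j+p_j(s_j)+\varepsilon C.$$
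Label $j$ blocked if $a_j+p_j(s_j)>C$. Then $Q_j>C$. Otherwise $\Phi'(h[j]+e_j)\le(1+\varepsilon)C<U$, so this number equals $Q_j$. ∎

### C. The algorithm and its computational complexity

**Theorem 5.5:** For a unit instance and $0<\varepsilon\le1$, one of the following can be found in time $\tilde O(m\tau/\varepsilon)$:

(a) an exact solution of LEX and W-LEX for budget $C$;

(b) an allocation of cost at most $(1+\varepsilon)C$ that is strictly fairer than every allocation of cost at most $C$.

*Proof:* We work in phases. A phase starts with $h^*[i]$ known for some $i<L$, initially $i=0$. Put
$$r=C-\Phi(h^*[i]),\qquad\Delta=\lfloor r/(5\theta)\rfloor.$$
Let $j^*$ be the largest $j\in[i,L]$ with $\Phi(h^*[j])\le\Phi(h^*[i])+\Delta$. The algorithm does not know $j^*$.

*The remaining network.* Take a cheapest flow $\varphi$ with supplies $h^*[i]$. Let $d(v)$ be the distance from $v$ to $t$ in $G_\varphi$. It equals $\Phi(h^*[i]+e_v)-\Phi(h^*[i])$, so it is nonnegative. Delete the arcs with an end that cannot reach $t$, and compute the finite distances as in Lemma 5.3.

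No residual arc enters $s_{i+1},\dots,s_L$. Reset $d$ to zero at these layers, and add $d(v)-d(u)$ to the cost of each residual arc $uv$. The resulting network $H$ has nonnegative costs. Since $d$ vanishes at these layers and at $t$, the cost of a flow from these layers is unchanged. So, for supplies $y$ on them, the minimum cost in $H$ is
$$\Phi(h^*[i]+y)-\Phi(h^*[i]).\tag{2}$$

*Separation.* We claim that, for $i<j\le j^*$, the vector $(h^*_{i+1},\dots,h^*_j)$ is $(\Delta,r-\Delta)$-separated in $H$. Condition (i) follows from (2).

For (ii), let $i<l\le j$. Let $\alpha$ be a flow in $H$ of cost at most $\Delta$ with supplies $h^*_{i+1},\dots,h^*_l$. Let $\chi$ be a flow from $\{s_{i+1},\dots,s_l\}$ of cost $\gamma$, whose value is one more than that of $\alpha$. Then $\chi-\alpha$ contains a path in $H^0_\alpha$ from some $s_k$, with $i<k\le l$, to $t$. This path costs at most $\gamma$. Adding it to $\alpha$ and using (2) gives
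$$\Phi(h^*[l]+e_k)\le C-r+\Delta+\gamma.$$
The left side exceeds $C$, because $h^*[l]+e_k>_{\rm lex}h^*$. So $\gamma>r-\Delta$, as claimed.

Since $r-\Delta\ge4\theta\Delta$, Algorithm 1 on $s_{i+1},\dots,s_j$ returns the correct entries whenever $j\le j^*$.

*Testing an index $j>i$.* Run Algorithm 1 on $H$ with sources $s_{i+1},\dots,s_j$. Extend $h^*[i]$ by its output, followed by zeros, to a vector $h$. Reject $j$ if the algorithm fails or if $\Phi(h)>C$. Otherwise apply Lemma 5.4.

If the layers $i+1,\dots,j$ are all blocked, then $h=h^*[j]$ by (1), and we accept $j$. If not, let $l$ be the first open layer among them. Then $h[l-1]=h^*[l-1]$ by (1). Compute $Q_l$ exactly.

- If $Q_l\le C$, then $h_l<h_l^*$, and we reject $j$.
- If $Q_l>C$, then $h_l=h^*_l$. So $h[l]+e_l>_{\rm lex}h^*$, while $Q_l\le(1+\varepsilon)C$. Lemma 4.1 and Fact 3.1 give outcome (b), and we halt.

An index is rejected only if Algorithm 1 did not return the correct entries. Hence no $j\le j^*$ is rejected.

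*Progress.* Bisect, starting with $i$ regarded as accepted and $L+1$ as rejected. Unless we halt, $O(\theta)$ tests give an accepted $j$ with $j+1$ rejected. This does not require acceptance to be monotone. We now know $h^*[j]$, and $j\ge j^*$.

If $j<L$, compute $h^*_{j+1}$ from (1) and set $i=j+1$. Since $j+1>j^*$, the remaining budget is now at most
$$r-\Delta-1<\Big(1-\frac1{5\theta}\Big)r.$$
A phase with $r=0$ has $j^*=L$ and is the last. So there are $O(\theta\log C)$ phases, each taking time $\tilde O(m\tau/\varepsilon)$. Once $h^*$ is known, the $O(\log N)$ flows used for W-LEX in Theorem 4.2 give outcome (a). ∎

*Corollary 5.6:* For unit instances, LEX and W-LEX with budget $C$ can be solved exactly in time
$$\tilde O\big(m\tau\cdot\min\{n,\ C+1,\ \sqrt N\}\big).$$

*Proof:* For $\varepsilon=1/(C+1)$ we have $(1+\varepsilon)C<C+1$. Costs are integers, so outcome (b) is impossible. Use the faster of Theorems 4.2 and 5.5. ∎

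Outcome (b) is also impossible when the optimum without a budget is affordable. In that case $\varepsilon=1$ already gives an exact solution.

## VI. A MATCHING CONDITIONAL LOWER BOUND

The *$k$-Cycle Hypothesis* (see [18, Hypothesis 1.2]) states that for every $\delta>0$ there is a $k$ such that a $k$-cycle in a digraph with $M$ arcs cannot be detected in time $O(M^{2-\delta})$. We take it to include randomized algorithms.

The proof below attaches paths of graded lengths to the two ends of a layered graph. This device comes from lower bounds for partially dynamic shortest paths [18], [19]. Here the order of fairness takes the place of the order of updates.

**Theorem 6.1:** Assume the $k$-Cycle Hypothesis, and fix $0<\alpha\le1/2$ and $\delta>0$. No algorithm solves LEX in time $O(m^{1+\alpha-\delta})$ on request graphs with $n,C=O(m^\alpha)$. This holds even with unit conversion costs, two input fibers, one output fiber and conversion degree three (counting the unchanged wavelength).

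*Proof:* We may assume $\delta<\alpha$. Fix $k$ and a digraph with $M$ arcs and no isolated vertices.

Following [20], color the vertices at random with $0,\dots,k-1$, and keep the arcs that lead from each color to the next modulo $k$. Split each vertex of color 0 into a start $u$, which takes its outgoing arcs, and an end $u'$, which takes its incoming arcs. Any path from $u$ to $u'$ gives a $k$-cycle. A given $k$-cycle yields such a path with probability at least $k^{-k}$.

Replace the outgoing arcs of each vertex by a tree of outdegree at most two. Its leaves are the former out-neighbors, all at depth $\lceil\log_2M\rceil$. The digraph is now acyclic and has size $O(M\log M)$. Every path from a start to an end has $T=k\lceil\log_2M\rceil$ arcs.

Divide the starts into $O(M^{1-\alpha})$ batches of at most $q=\lceil M^\alpha\rceil$ vertices. We build one instance for each batch $u_1,u_2,\dots$.

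*Construction:* For each $j$, attach a new path of $q+1-j$ arcs from a new vertex $a_j$ to $u_j$. Attach a new path of $j$ arcs from $u_j'$ to a new vertex $z_j$. Set $C=T+q+1$. Then
$$\text{every path from }a_j\text{ to }z_i\text{ has }C+i-j\text{ arcs.}\tag{3}$$
The vertices are the wavelengths, and the arcs are the allowed conversions. A *private* channel is one on a further wavelength of its own, with no conversions in or out. There are three kinds of session.

- Every vertex other than the $z_j$ carries a *resident* channel. The residents are divided among at most $q$ sessions, each with at most $D$ channels, where $D=O(M\log M/q)$.
- The $j$th *probe session* has $D+3j$ private channels and one *probe* channel on $a_j$.
- The $j$th *guard session* has $D+3j+1$ private channels and one *guard* channel on $z_j$.

Each wavelength carries at most two channels, so two input fibers suffice. The size is $m=O(M\log M+q(D+q))=O(M\log M)$. We pad with unused wavelengths so that $m\ge M$. Then $n\le3q$ and $C$ are both $O(m^\alpha)$.

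Let $x$ serve every channel except the probes, with no conversions. We claim that $x$ fails to solve LEX exactly when some $u_j$ in the batch reaches $u_j'$.

Suppose $u_j$ reaches $u'_j$, and take a path from $a_j$ to $z_j$. Drop guard $j$. Convert probe $j$, and the resident of each interior vertex, one step along the path. By (3), this uses $C$ conversions. The entries $D+3j$ and $D+3j+2$ of $x$ both become $D+3j+1$, and the other entries are unchanged. The new allocation is fairer.

Conversely, let $y$ be affordable and fairer than $x$. Some session receives more in $y$ than in $x$. It must be a probe session, with all its channels served. Let $j$ be the least index of such a session, and put $\ell=D+3j$.

Then $\min\{y,\ell\}\le\min\{x,\ell\}$ coordinatewise. So none of the first $\ell$ entries of $h(y)$ exceeds the corresponding entry of $h(x)$. By Fact 3.1 these entries are all equal, which forces $\min\{y,\ell\}=\min\{x,\ell\}$. Hence $y$ serves every resident and every guard $i<j$.

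Both channels on $a_j$ are served, so one of them is converted. If its new wavelength has a resident, that resident is converted too, and so on. The digraph is acyclic, so this chain follows a path that ends at some $z_i$. Guards cannot be converted, so $i\ge j$. The budget and (3) give $i\le j$. Thus the path passes from $u_j$ to $u_j'$, which proves the claim.

One LEX computation therefore decides each batch. With the assumed algorithm, the total time is
$$O\big(M^{1-\alpha}(M\log M)^{1+\alpha-\delta}\big)=O(M^{2-\delta/2}).$$
Repeating $O(k^k)$ times detects a $k$-cycle with constant probability. Since $k$ was arbitrary, this contradicts the hypothesis. ∎

Corollary 5.6 solves these instances in time $m^{1+\alpha+o(1)}$, so the exponent is tight for every $\alpha$.

The dependence on $\varepsilon$ in Theorem 5.5 is tight under the same hypothesis. An algorithm with its guarantee and running time $m^{1+o(1)}/\varepsilon^{1-\delta}$, run with $\varepsilon=1/(C+1)$, would contradict Theorem 6.1.

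## VII. CONCLUSIONS AND FUTURE WORK

LEX and W-LEX remain polynomial when both the range and the number of conversions are limited, and more generally under one cost budget in any single-sink network. For request graphs, the exact and relaxed running times are tight up to subpolynomial factors under the $k$-Cycle Hypothesis.

The hard instances use irregular conversion rules, so ordered interval converters may admit faster exact algorithms. Our results also leave open the case of several converter pools that compete for the same outgoing wavelengths.
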